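\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}

\newcommand{\BO}[1]{O\left(#1\right)}
\newcommand{\down}[1]{\left\lfloor #1 \right\rfloor_2}
\DeclareMathOperator{\NN}{NN}
\newtheorem{fact}{Fact}

\begin{document}
\pagestyle{plain}

\title{A short proof of the streaming bounds for robust max-min diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Robust max-min diversification asks for $k$ points of a metric dataset that are as far apart as possible and avoid its $z$ most isolated points. Pietracaprina, Pucci and Zanon proved that, if these $z$ outliers are well separated from the rest, one deterministic pass suffices to come within a factor $1+\varepsilon$ of any sequential algorithm, storing $(k+z)\,O(1/\varepsilon)^D$ points, where $D$ is the (unknown) doubling dimension. Their proof combines a streaming $k$-center algorithm with a weighted coreset that is periodically rebuilt. We give a short proof that needs no $k$-center algorithm, no weights and no rebuilding. Every point receives a permanent rank on arrival, and is dropped once this rank is too small compared with the $(k+z)$-th largest one. The hypotheses and the approximation ratio are unchanged, and no bound gets worse. The worst-case update time improves from quadratic to linear in the coreset size.
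\end{abstract}

\section{Introduction}

Let $X$ be a set of $n$ points in a metric space. In \emph{max-min diversification}, one looks for $k$ points of $X$ whose smallest pairwise distance is as large as possible. The greedy algorithm GMM \cite{Gonzalez85} achieves ratio $2$, and a better ratio in polynomial time would imply $P=NP$ \cite{Ravi94}. The objective rewards isolated points, which are often noise. For this reason, Amagata \cite{Amagata23} proposed a \emph{robust} version, in which the $z$ points farthest from their nearest neighbors are declared \emph{outliers} and cannot be selected.

When $X$ arrives as a stream, the usual strategy is to retain a small \emph{coreset} and to run a sequential algorithm on it at the end. In the robust version, this raises two difficulties. The right resolution for the coreset depends on the unknown optimum, and whether a retained point is an outlier depends on points that have been discarded.

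\subsection{Previous work}

In the absence of outliers, streaming coresets for diversity maximization in spaces of doubling dimension $D$ were obtained in \cite{CPPU17} from the doubling algorithm for $k$-center \cite{CCFM04}. Another approach uses \emph{cover trees} \cite{BKL06}, which, like navigating nets \cite{KL04}, represent the data at all scales at once. Pellizzoni, Pietracaprina and Pucci \cite{PPP23} extract coresets for clustering and diversity from a dynamic cover tree without knowing $D$, but they store the whole dataset. The use of the upper levels of a cover tree for online $k$-center is also known (see \cite{Dasgupta}).

For the robust problem, the coreset of \cite{Amagata23} is computed offline. Pietracaprina, Pucci and Zanon \cite[Theorem 4]{PPZ26} obtained a deterministic one-pass algorithm under the separation assumption recalled in Section~\ref{sec-prelim}. It turns any sequential $\lambda$-approximation algorithm ${\cal A}$ into a $\lambda(1+\varepsilon)$-approximation, through a coreset of size $\BO{M_\delta}$, where
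\[
M_\delta=(k+z)\bigl(32(2+\delta)(1+\varepsilon)/\varepsilon\bigr)^D
\]
and $\delta\in(0,1)$ is a tuning parameter. Apart from the costs of ${\cal A}$ and of a $k$-center subroutine, it uses memory $\BO{M_\delta}$, worst-case update time $\BO{M_\delta^2}$, and amortized update time $\BO{M_\delta+M_\delta^2\min\{\log\Delta,n\}/n}$, where $\Delta$ is the aspect ratio of $X$. We know of no other proof of this result. The one in \cite{PPZ26}, which builds on \cite{CPPS23}, has three components.
\begin{itemize}
\item The Scaling Algorithm of \cite{MK08}, itself made of $\Theta(\delta^{-1}\log\delta^{-1})$ parallel instances, tracks the optimal $(k+z)$-center radius. This radius is then related to the optimal diversity.
\item The coreset is rebuilt whenever the estimated radius has more than doubled. Its invariants are carried across the rebuildings, whose cost is amortized.
\item Coreset points carry weights, which are merged during the rebuildings, and the outliers are sought among the points of weight zero.
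\end{itemize}

\subsection{Our contribution}

We prove the guarantees of \cite[Theorem 4]{PPZ26}, under the same hypotheses, by means of a shorter algorithm that has none of these components. It stores two numbers with each point.
\begin{itemize}
\item A \emph{rank}, given by one formula on arrival and never changed. The points of rank at least $r$ form a net at scale $r$. This single property, read at three scales, yields a lower bound on the optimum, the accuracy of the coreset, and its size.
\item The \emph{smallest distance observed} between the point and another one. The outliers turn out to be the $z$ points for which this number is largest.
\end{itemize}
Memory and \emph{worst-case} update time are both $\BO{M}$, where
\[
M=(k+z)\bigl(64(1+\varepsilon)/\varepsilon\bigr)^D\le M_\delta
\quad\text{for every }\delta\in(0,1),
\]
so there is nothing to amortize. The only outside result used in the proof is linear-time selection.

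Several ingredients are borrowed. The ranks are essentially the levels of a cover tree \cite{BKL06}, and taking a coreset from such a tree follows \cite{PPP23}. The geometric sum in Lemma~\ref{lem:net} is standard \cite{CCFM04,BKL06}, as are the packing and proxy arguments \cite{CPPU17,PPZ26}. The triangle inequality in Lemma~\ref{lem:outliers} is that of \cite[Lemma 3]{PPZ26}. The simplification comes from two observations. First, the ranks can be computed from the retained points alone, with no tree, and they already determine which points to retain. Second, the weights become unnecessary if that triangle inequality is applied when a point arrives, rather than at the end of the stream.

\medskip
\noindent
\textbf{Organization of the paper.} Section~\ref{sec-prelim} fixes the definitions. Section~\ref{sec-streaming} contains the algorithm and the whole proof.

\section{Preliminaries} \label{sec-prelim}

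The input is a set $X$ of $n$ points with metric $d$, together with integers $k\ge2$ and $z\ge0$ such that $k+z\le n$. We write $d(x,Y)=\min_{y\in Y}d(x,y)$, with the convention $\min\varnothing=\infty$. A \emph{power of two} is a number $2^i$ with $i\in\mathbb{Z}$. For $t>0$, we let $\down{t}$ be the largest power of two not exceeding $t$, and we set $\down{\infty}=\infty$.

\subsection{Problem definition}

Let $div(S)$ be the smallest distance between two distinct points of $S$, and let $\NN(x)$ be a point of $X\setminus\{x\}$ closest to $x$. The set $X_{out}$ of \emph{outliers} consists of the $z$ points with the largest values of $d(x,\NN(x))$. The other points are the \emph{inliers}, and they form the set $X_{in}$. These notions always refer to the entire input, never to a prefix. The optimal value is
\[
\ell_k^*=\max\{div(S)\;:\;S\subseteq X_{in},\ |S|=k\}>0,
\]
and a \emph{$c$-approximate solution} is a set $S$ of $k$ inliers with $div(S)\ge\ell_k^*/c$. The \emph{separation assumption} of \cite{PPZ26}, with parameters $\alpha>1$ and $0<\beta<\alpha$, is
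\[
d(x,\NN(x))\ge\alpha\ell_k^*\ \text{ for } x\in X_{out},
\qquad
d(x,\NN(x))\le\beta\ell_k^*\ \text{ for } x\in X_{in}.
\]

\subsection{Doubling Dimension}

In a space of doubling dimension $D$, every ball of radius $R$ can be covered by at most $2^D$ balls of radius $R/2$. By iteration, for every power of two $q\ge1$, it can be covered by at most $q^D$ balls of radius $R/q$.

\subsection{Cost model}

A point or a number occupies constant space. Distance evaluations and arithmetic operations take constant time. Among the latter we count $\down{\cdot}$, which amounts to reading the exponent of a floating-point number (see also Remark~\ref{rem:rounding}). We use the fact that the $j$ largest of $N$ numbers, and in particular the $j$-th largest, can be found deterministically in $\BO{N}$ time and space \cite{BFPRT73}.

\section{Streaming Algorithm} \label{sec-streaming}

Fix $\varepsilon\in(0,1)$ and let $\varepsilon'=\varepsilon/(1+\varepsilon)$. As in \cite[Theorem 4]{PPZ26}, we suppose throughout that the separation assumption holds with $\alpha>\beta+\varepsilon'/2$. Let $\eta=\down{\varepsilon'/4}$, so that
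\[
\varepsilon'/8<\eta\le\varepsilon'/4 .
\]
Algorithm~\ref{alg} keeps a set $T$ and, for each $x\in T$, a rank $\rho(x)$ and a smallest observed distance $\nu(x)$. Informally, a stored point $y$ \emph{reaches} the points at distance less than $\rho(y)$ from it. The rank of a new point is its distance, rounded down, from the closest stored point that reaches it.

\medskip
\DontPrintSemicolon
\begin{algorithm}[H]
\caption{\textsc{RankAndDrop}$(X,k,z,\varepsilon,{\cal A})$}
\label{alg}
$T\gets\varnothing$; \quad $\tau\gets0$\;
\ForEach{point $x$ of the stream}{
  $\rho(x)\gets\down{\,\min\{d(x,y)\;:\;y\in T,\ d(x,y)<\rho(y)\}\,}$\; \label{line:rank}
  $\nu(x)\gets d(x,T)$\;
  \lForEach{$y\in T$}{$\nu(y)\gets\min\{\nu(y),d(x,y)\}$}
  $T\gets T\cup\{x\}$\;
  \lIf{$|T|\ge k+z$}{$\tau\gets$ the $(k+z)$-th largest rank in $T$, with multiplicity}
  $T\gets\{y\in T\;:\;\rho(y)\ge\eta\tau\}$\; \label{line:drop}
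}
$Z\gets$ the $z$ points of $T$ with largest $\nu$\;
\Return{${\cal A}(T\setminus Z,k)$}\;
\end{algorithm}
\medskip

The first point has rank $\infty$ and is never dropped, so all other ranks are powers of two. Since $k+z\ge2$, the value $\tau$ is $0$ until $k+z$ points have arrived, and a power of two from then on. The $k+z$ points of highest rank survive Line~\ref{line:drop}, so $\tau$ never decreases. Therefore, at the end of an iteration, $T$ consists exactly of the points of rank at least $\eta\tau$ in the prefix $X'$ read so far. For every power of two $r\ge\eta\tau$, we may thus define
\[
T_r=\{x\in X'\;:\;\rho(x)\ge r\}\subseteq T .
\]
We first show that each of these sets is a net.

\begin{lemma} \label{lem:net}
At the end of each iteration, for every power of two $r\ge\eta\tau$:
\begin{description}
\item[(P1)] $d(x,y)\ge r$ for all distinct $x,y\in T_r$;
\item[(P2)] $d(x,T_r)<2r$ for all $x\in X'$.
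\end{description}
\end{lemma}
\begin{proof}
For P1, say that $y$ arrived before $x$, so that $y$ was in $T$ when $x$ was ranked. Either $d(x,y)\ge\rho(y)\ge r$, or $d(x,y)$ took part in the minimum of Line~\ref{line:rank}, and then $d(x,y)\ge\rho(x)\ge r$.

For P2, let the \emph{parent} of a point $u$, other than the first, be a point $p$ that attained the minimum when $u$ was ranked. Then
\[
d(u,p)<2\rho(u)
\qquad\text{and}\qquad
\rho(u)\le d(u,p)<\rho(p).
\]
Starting at $x$, follow parents until a point of $T_r$ is met, which happens at the latest at the first point of the stream. The ranks of the points left along the way are distinct powers of two below $r$. Hence the distance traveled is less than $2(r/2+r/4+\cdots)=2r$.
\qed
\end{proof}

The scales $\tau$ and $\eta\tau$ give the accuracy of $T$.

\begin{fact} \label{fact:close}
At the end of each iteration, $d(x,T)\le(\varepsilon'/2)\ell_k^*$ for all $x\in X'$.
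\end{fact}
\begin{proof}
If $\tau=0$, then $T=X'$. Otherwise $T_\tau$ has at least $k+z$ points, hence at least $k$ inliers, and P1 gives $\tau\le\ell_k^*$. By P2, $d(x,T)<2\eta\tau\le(\varepsilon'/2)\ell_k^*$.
\qed
\end{proof}

This bound holds throughout the stream, and that is enough to identify the outliers.

\begin{lemma} \label{lem:outliers}
At the end of the stream, $Z=X_{out}$.
\end{lemma}
\begin{proof}
An outlier $x$ is at distance at least $\alpha\ell_k^*>(\varepsilon'/2)\ell_k^*$ from every other point. Thus $x\in T$ by Fact~\ref{fact:close}, and $\nu(x)\ge\alpha\ell_k^*$.

Now let $x$ be an inlier in the final set $T$, and let $a=\NN(x)$. If $a$ arrived after $x$, then $x$ was in $T$ at that time, so $\nu(x)\le d(x,a)$. If $a$ arrived before $x$, then by Fact~\ref{fact:close}, just before $x$ arrived, $T$ contained a point $y$ with $d(a,y)\le(\varepsilon'/2)\ell_k^*$, and $\nu(x)\le d(x,y)$. In both cases,
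\[
\nu(x)\le d(x,a)+(\varepsilon'/2)\ell_k^*\le(\beta+\varepsilon'/2)\ell_k^*<\alpha\ell_k^* .
\]
So the $z$ largest values of $\nu$ in $T$ are those of the outliers.
\qed
\end{proof}

The scales $2\tau$ and $\eta\tau$ give the size of $T$.

\begin{lemma} \label{lem:size}
At all times, $|T|\le M=(k+z)(64/\varepsilon')^D$.
\end{lemma}
\begin{proof}
An iteration adds one point, and $8/\eta<64/\varepsilon'$, so it suffices to show that $|T|\le(k+z-1)(8/\eta)^D$ at the end of each iteration. If $\tau=0$, then $|T|\le k+z-1$. Otherwise $|T_{2\tau}|\le k+z-1$ by the definition of $\tau$. By P2, the finite set $T$ is covered by balls of some radius $R<4\tau$ centered at the points of $T_{2\tau}$. Cover each of them by at most $(8/\eta)^D$ balls of radius $R\eta/8<\eta\tau/2$. By P1, each of the smaller balls contains at most one point of $T=T_{\eta\tau}$.
\qed
\end{proof}

We can now prove the main result.

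\begin{theorem} \label{thm:main}
Let $X$ be a set of points, $z$ of which are outliers, in a metric space of doubling dimension $D$. Let $\varepsilon\in(0,1)$ and $\varepsilon'=\varepsilon/(1+\varepsilon)$, and let the separation assumption hold with $\alpha>\beta+\varepsilon'/2$. Let ${\cal A}$ be a $\lambda$-approximation algorithm for max-min diversification that takes time $t_{\cal A}(N)$ and space $s_{\cal A}(N)$ on at most $N$ points. Then, in one deterministic pass and without knowing $n$, $D$, $\alpha$ or $\beta$, Algorithm~\ref{alg} finds $k$ inliers of diversity at least $\ell_k^*/(\lambda(1+\varepsilon))$. With $M=(k+z)(64(1+\varepsilon)/\varepsilon)^D$, it has
\begin{itemize}
\item working memory $\BO{M+s_{\cal A}(M)}$;
\item worst-case, and hence amortized, update time $\BO{M}$;
\item query time $\BO{t_{\cal A}(M)}$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:outliers}, ${\cal A}$ is run on $T\cap X_{in}$. Map each point $o$ of an optimal solution to a closest point $\pi(o)\in T$. By Fact~\ref{fact:close}, $d(o,\pi(o))\le(\varepsilon'/2)\ell_k^*<\alpha\ell_k^*$. No outlier is this close to an inlier, so $\pi(o)\in X_{in}$. For distinct points $o,o'$ of the optimal solution,
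\[
d(\pi(o),\pi(o'))\ge d(o,o')-\varepsilon'\ell_k^*\ge(1-\varepsilon')\ell_k^*=\ell_k^*/(1+\varepsilon)>0 .
\]
Thus $T\cap X_{in}$ contains $k$ distinct points of diversity at least $\ell_k^*/(1+\varepsilon)$, and ${\cal A}$ loses at most a further factor $\lambda$.

An iteration consists of a constant number of scans of $T$ and one selection, so by Lemma~\ref{lem:size} it takes $\BO{M}$ time and space. Computing $T\setminus Z$ takes one more selection. This can be done after every iteration within the same bound, which leaves only the call to ${\cal A}$ for the query.
\qed
\end{proof}

Since $M\le M_\delta$, each bound in Theorem~\ref{thm:main} is at least as strong as its counterpart in \cite[Theorem 4]{PPZ26}, for every $\delta$, every stream length and every aspect ratio. Taking GMM as ${\cal A}$, with accuracy $\varepsilon/2$, gives the $(2+\varepsilon)$-approximation.

\begin{remark} \label{rem:rounding}
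The operation $\down{\cdot}$ in Line~\ref{line:rank} only serves to obtain the constant $64$. Suppose that it is replaced by division by $2$, and that $\eta$ is halved. Then P1 holds for all real $r\ge\eta\tau$, with the same proof. A parent now satisfies $d(u,p)=2\rho(u)<\rho(p)$, so the same geometric sum puts every point at distance less than $4r$ from a point of rank greater than $r$, for every $r>0$. Using this with $r=\eta\tau$ in Fact~\ref{fact:close}, and with $r=\tau$ in Lemma~\ref{lem:size}, gives Theorem~\ref{thm:main} with $128$ in place of $64$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Amagata23}
Amagata, D.: Diversity maximization in the presence of outliers. In: Proc. AAAI (2023)

\bibitem{BKL06}
Beygelzimer, A., Kakade, S., Langford, J.: Cover trees for nearest neighbor. In: Proc. ICML, pp. 97--104 (2006)

\bibitem{BFPRT73}
Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., Tarjan, R.E.: Time bounds for selection. J. Comput. Syst. Sci. \textbf{7}(4), 448--461 (1973)

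\bibitem{CPPS23}
Ceccarello, M., Pietracaprina, A., Pucci, G., Sold\`a, F.: Scalable and space-efficient robust matroid center algorithms. J. Big Data \textbf{10}, 49 (2023)

\bibitem{CPPU17}
Ceccarello, M., Pietracaprina, A., Pucci, G., Upfal, E.: MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. Proc. VLDB Endow. \textbf{10}(5), 469--480 (2017)

\bibitem{CCFM04}
Charikar, M., Chekuri, C., Feder, T., Motwani, R.: Incremental clustering and dynamic information retrieval. SIAM J. Comput. \textbf{33}(6), 1417--1440 (2004)

\bibitem{Dasgupta}
Dasgupta, S.: Lecture notes on online and streaming clustering. Course CSE 291, University of California, San Diego

\bibitem{Gonzalez85}
Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. \textbf{38}, 293--306 (1985)

\bibitem{KL04}
Krauthgamer, R., Lee, J.R.: Navigating nets: simple algorithms for proximity search. In: Proc. SODA, pp. 798--807 (2004)

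\bibitem{MK08}
McCutchen, R.M., Khuller, S.: Streaming algorithms for $k$-center clustering with outliers and with anonymity. In: Proc. APPROX-RANDOM, pp. 165--178 (2008)

\bibitem{PPP23}
Pellizzoni, P., Pietracaprina, A., Pucci, G.: Fully dynamic clustering and diversity maximization in doubling metrics. arXiv:2302.07771 (2023)

\bibitem{PPZ26}
Pietracaprina, A., Pucci, G., Zanon, S.: Streaming algorithms for robust max-min diversification. arXiv:2610.01456 (2026)

\bibitem{Ravi94}
Ravi, S.S., Rosenkrantz, D.J., Tayi, G.K.: Heuristic and special case algorithms for dispersion problems. Oper. Res. \textbf{42}(2), 299--310 (1994)

\end{thebibliography}

\end{document}
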